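# Decisions and Counterfactual Explanations in Low Dimensions: Choosing the Policy Is Strictly Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who tells rejected applicants how to get accepted can pick her advice to maximize her own utility. Tsirtsis and Gomez-Rodriguez studied two versions of this problem: one in which the decision policy is given, and one in which it is chosen together with the counterfactual explanations. They showed that both are NP-hard and admit constant-factor approximations. However, their analysis allows arbitrary costs, whereas their model is meant for a few features and their experiments measure effort by percentile shifts. In this paper, we ask how hard the two problems are with a few features and that cost. We first show that, for the threshold policy and any outcome model based on an additive score, including logistic regression, there is a polynomial-time approximation scheme for every fixed number of features. Then, we show that choosing the policy as well is strictly harder in every dimension, unless P = NP. With one feature, the first problem is polynomial, while the second admits an approximation scheme but is NP-hard, even for a uniform population and monotone outcomes. With two or more features, the second problem is APX-hard. With three, this holds even for logistic regression.

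## 1 Introduction

A lender who turns down an application is increasingly expected to say what the applicant could do to succeed. A counterfactual explanation does so by naming feature values that would be accepted (Wachter et al., 2017; Ustun et al., 2019). Since applicants may act on it, the choice of explanations changes the population that the lender ends up serving.

In this context, Tsirtsis and Gomez-Rodriguez (2020) considered a decision maker who releases at most $k$ distinct explanations. For a given policy, they showed that her utility is a monotone submodular function of the explanations, which gives a $(1-1/e)$-approximation. If she also chooses the policy, the utility is submodular but non-monotone, which gives a $1/e$-approximation. Later work on submodular maximization raises the second factor to $0.401$ (Buchbinder and Feldman, 2024) and $0.464$ (Aggarwal and Du, 2026), and no method for general non-monotone submodular functions can exceed $8/17$ (Feldman and Kuhnle, 2026).

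However, none of these results uses the geometry of the problem. The model lists all feature vectors explicitly, so it presumes few features. Its experiments on real data use logistic regression and the maximum percentile shift cost. In contrast, its hardness proof writes an arbitrary set system into the cost matrix. This leaves open how hard the two problems are in their intended setting. It also leaves open whether they differ in difficulty. The best policy for a given set of explanations has a closed form, which led Tsirtsis and Gomez-Rodriguez to suggest that choosing it adds no essential difficulty. Appendix A discusses further related work.

**Our contributions.** We classify both problems under the maximum percentile shift cost, for every fixed number $d$ of features, when the outcome is a nondecreasing function of an additive score.

| | $d=1$ | every fixed $d\ge 2$ |
|---|---|---|
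| Explanations for the threshold policy | polynomial | NP-hard, has a PTAS |
| Policy and explanations jointly | NP-hard, has a PTAS | APX-hard |

Here, a PTAS finds a $(1-\varepsilon)$-approximation in polynomial time for every fixed $\varepsilon>0$. Thus, we replace the known constant factors by $1-\varepsilon$ or $1$ in three of the four cases, and we show that this is impossible in the fourth unless P = NP.

## 2 Problem Formulation

We follow Tsirtsis and Gomez-Rodriguez (2020). The set of feature values $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ is a product of finite ordered sets, and $m=|\mathcal X|$. The input lists the population $P(x)$ and the outcome $P(y=1\mid x)$ of each $x\in\mathcal X$, together with $\gamma\in(0,1)$, $\alpha\ge1$ and a budget $k\le m$. All numbers are rational. Accepting an individual at $x$ earns the *margin* $w(x)=P(y=1\mid x)-\gamma$. We write $\mathcal Y=\{x:w(x)\ge0\}$ and $w^+=\max(w,0)$.

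Let $Q_l$ be the CDF of feature $l$ under $P$, and call $q(x)=(\alpha Q_l(x_l))_{l\le d}$ the *position* of $x$. The maximum percentile shift cost is
$$c(x,a)=\alpha\max_l|Q_l(a_l)-Q_l(x_l)|=\|q(a)-q(x)\|_\infty .$$
Acceptance is worth one to an individual. Hence a rejected individual at $x$ follows an explanation $a$ exactly when $a\in\mathcal R(x):=\{a:c(x,a)\le1\}$. In that case, we say that $x$ *reaches* $a$.

The decision maker picks a set $\mathcal A\subseteq\mathcal Y$ of at most $k$ explanations, all of which she must accept. Each rejected individual is shown only the best explanation that she reaches. Define
$$u_0=\sum_xP(x)w^+(x),\qquad g_x(\mathcal A)=\max\big(\{0\}\cup\{w(a)-w^+(x):a\in\mathcal A\cap\mathcal R(x)\}\big).$$
Under the *threshold policy*, which accepts exactly $\mathcal Y$, the utility is
$$f(\mathcal A)=u_0+\sum_{x\notin\mathcal Y}P(x)\,g_x(\mathcal A).\tag{1}$$
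Tsirtsis and Gomez-Rodriguez (2020, Section 4) showed that the best policy for $\mathcal A$ accepts $\mathcal A$ and those $x\in\mathcal Y$ that reach no better explanation. Therefore, the *joint problem* is to maximize
$$h(\mathcal A)=u_0+\sum_{x\notin\mathcal A}P(x)\,g_x(\mathcal A).\tag{2}$$

Finally, we say that the outcomes follow a *scorecard* if
$$P(y=1\mid x)=\psi(s(x)),\qquad s(x)=\sum_l\phi_l(x_l),$$
where the $\phi_l$ are arbitrary given functions and $\psi$ is nondecreasing. This covers logistic regression on raw or binned features, with or without monotone recalibration.

**Remarks.** Immutable features split an instance into parts that interact only through the budget, which can be divided by dynamic programming. Thus, for our algorithms, $d$ only needs to count the features that individuals can change. In all our hardness results, the cost uses the true percentiles of the constructed population.

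## 3 Finding counterfactual explanations for the threshold policy

In this section, we maximize Eq. 1. With a single feature, each $\mathcal R(x)$ is an interval and a standard dynamic program applies (proven in Appendix B.2):

**Proposition 1.** *For $d=1$ and arbitrary outcomes, $f$ can be maximized in polynomial time.*

With two features, the problem contains a classical covering problem (proven in Appendix B.3):

**Proposition 2.** *For every $d\ge2$, maximizing $f$ is NP-hard for scorecards.*

Nevertheless, one can get arbitrarily close to the optimum (proven in Appendix B.4):

**Theorem 3.** *For scorecards and every fixed $d$, maximizing $f$ admits a deterministic PTAS.*

The algorithm uses two coordinate systems. In percentile coordinates, the points that an individual reaches form a cube. In the coordinates $\phi_l$, those among them that attain a given score lie in a simplex of fixed shape and arbitrary size. We show that, locally, a constant number of explanations serves everyone whose simplex is large. As a consequence, a dynamic program over a quadtree needs to remember only a constant number of explanations per cell.

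## 4 Finding the policy and counterfactual explanations with a single feature

In this section, we maximize Eq. 2 for $d=1$. An explanation must be honored for everyone, so the individuals who already have its feature value cannot be asked to improve. This couples each explanation with those that lie a full reach above it, in addition to its immediate neighbors. If we cut the line into pieces of one reach and stack them, these couplings form a two-dimensional grid. This leads to the following result (proven in Appendix B.5):

**Theorem 4.** *For $d=1$, maximizing $h$ is NP-hard, even if $P$ is uniform and the outcome is nondecreasing in the feature. Unless P = NP, there is no approximation scheme whose running time is also polynomial in $1/\varepsilon$.*

However, the grid has only about $\alpha$ rows, and we can sweep all of them at once (proven in Appendix B.6):

**Theorem 5.** *For $d=1$ and arbitrary populations and outcomes, $h$ can be maximized exactly with $m^{O(\alpha)}$ arithmetic operations. For every $\alpha$, a $(1-\varepsilon)$-approximation can be found with $m^{O(1/\varepsilon)}$ operations.*

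## 5 Increasing the number of features

Given Theorems 3 and 5, one may expect a PTAS for the joint problem in every fixed dimension. The following theorem rules this out (proven in Appendix B.7):

**Theorem 6.** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm maximizes $h$*

*(a) within a factor $1-\varepsilon_0$, for $d=2$ and scorecards that are nondecreasing in both features;*

*(b) within a factor $1-\varepsilon_0$, for $d=3$, $\gamma=1/2$ and logistic regression on numerical features;*

*(c) within additive error $\varepsilon_0$, for $d=4$ and scorecards with only three distinct outcomes.*

*In each case, $\alpha$ is an absolute constant.*

Adding constant features extends (a) and (b) to all larger $d$. Those two reductions use numbers with polynomially many bits but very different magnitudes. Part (c) shows that the hardness persists without such numbers. In all three cases, Theorem 3 gives a PTAS for the threshold policy on the same instances.

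## 6 Conclusions

We have shown that few features and percentile costs make it possible to find near-optimal counterfactual explanations for the threshold policy. We have also shown that choosing the policy makes the problem strictly harder in every dimension, unless P = NP.

Several questions remain. Our approximation schemes have large exponents and we have not evaluated them empirically, so faster schemes would be valuable. Our classification concerns the class of all scorecards, and it does not decide whether the joint problem has a PTAS for logistic regression with exactly two features. Finally, it would be interesting to extend Theorem 3 to stochastic policies.

## A Further related work

Our work builds on strategic machine learning and on geometric approximation algorithms.

Tsirtsis et al. (2019) study a decision maker who publishes her whole policy. Ahmadi et al. (2022a) place $k$ public targets on a line, where each individual moves to the nearest higher target within reach. Their objective is non-monotone, yet a dynamic program solves it exactly. Theorem 4 shows that privately assigned targets behave differently. Ahmadi et al. (2022b) give algorithms for public targets in two dimensions and hardness results in unbounded dimension. Diana et al. (2021) solve a monotone placement problem on a line by dynamic programming, in the spirit of Proposition 1.

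We borrow several techniques. Grid shifting is due to Hochbaum and Maass (1985). Shifted quadtrees for objects of different sizes come from Erlebach et al. (2005) and Chan (2003). From the latter we also take the use of an odd number of shifts and the idea of piercing all large objects near a cell with few points. The sweep by fractional parts follows Erlebach and van Leeuwen (2010) and Chan and Hu (2015). Encoding independent sets by a planar quadratic energy goes back to Barahona (1982).

Chaplick et al. (2018) give approximation schemes for maximum coverage problems with a planar exchange structure, while Chan and Grant (2014) show that many simple geometric covering problems are APX-hard. The sets in Theorem 3 need not be fat and live in any fixed dimension, so we treat them directly.

## B Proofs

### B.1 Two auxiliary lemmas

For an integer $L$, a *block* is the set of feature values whose positions lie in a half-open cube of side $L$ with integer corners. A block is a product set. Its *subproblem* keeps only the summands of Eq. 1, or of Eq. 2, for which $\mathcal R(x)$ lies inside the block.

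**Lemma 7.** *A $\rho$-approximation for the subproblems, for all budgets, gives a $\rho(1-2d/L)$-approximation for the whole problem with polynomial overhead.*

*Proof.* Each summand is nonnegative and depends only on $\mathcal A\cap\mathcal R(x)$. Consider the $L$ grids with corners $i\mathbf 1+L\mathbb Z^d$, for $0\le i<L$. An interval of length two is split by at most two of them, so each $\mathcal R(x)$ is split by at most $2d$. Hence, for some grid, the split summands carry at most a $2d/L$ fraction of the optimum. The other summands separate over blocks, and a knapsack dynamic program divides the budget among the blocks. We try all $L$ grids. ∎

The second lemma lets us choose positions independently of the population.

**Lemma 8.** *Let $d\ge2$. Let $Z_1,\dots,Z_d\subset[0,\Delta]$ be finite sets of rationals whose gaps are at least $\delta$, where $0<\delta\le2$. On $\prod_lZ_l$, take a scorecard, the cost $\|x-a\|_\infty$, and nonnegative weights such that each value of each feature has total weight at most $p^*$. In polynomial time, one can build a scorecard instance with the percentile cost and $\alpha=d(\Delta+2)$ that has the same set $\mathcal Y$, and in which $f$ and $h$ are multiplied by $\theta=\delta/(\alpha p^*)$.*

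*Proof.* Add the value $-2$ to each feature. Give it a score so low that every vector containing it has a negative margin, extending $\psi$ by zero if necessary. Multiply all weights by $\theta$.

For each $l$ and each $z\in Z_l$ with predecessor $z'$, the mass of $\{x_l=z\}$ is now at most $(z-z')/\alpha$. Raise it to exactly that amount by adding mass at the vector with $z$ in coordinate $l$ and $-2$ elsewhere. The total mass is at most $d(\Delta+2)/\alpha=1$. Put the remainder at $(-2,\dots,-2)$.

Now $\alpha(Q_l(z)-Q_l(z'))=z-z'$, so the percentile cost equals $\|x-a\|_\infty$. The new vectors reach only new vectors, all of negative margin, so they contribute nothing. ∎

If all features must have equally many values, we add further copies of $-2$ with zero mass.

### B.2 Proof of Proposition 1

Let $\mathcal X=\{1,\dots,m\}$. Let $F(i,j,b)$ be the largest gain from the individuals $x\notin\mathcal Y$ with $\mathcal R(x)\subseteq[i,j]$, using at most $b$ explanations in $[i,j]$. If $a$ is a chosen explanation of largest margin, then everyone who reaches it earns $w(a)$. Everyone else has her interval on one side of $a$. Thus $F(i,j,b)$ is at most the maximum of zero and
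$$w(a)\,P\{x\notin\mathcal Y:a\in\mathcal R(x)\subseteq[i,j]\}+F(i,a-1,b')+F(a+1,j,b-1-b')$$
over $a\in[i,j]\cap\mathcal Y$ and $0\le b'<b$. Conversely, the union of the corresponding solutions earns at least this much. So the recurrence is exact. ∎

### B.3 Proof of Proposition 2

It is NP-hard to decide whether $k$ axis-parallel squares of integer side $\ell$ can cover a given finite set of points in $\mathbb N^2$ (Fowler et al., 1981). Let $\rho=\ell/2+1/4$. For each input point $y$, put unit weight at $y/\rho$, and include $y_l/\rho$ and $y_l/\rho+1$ in $Z_l$. These two kinds of values never coincide, because $\rho$ is not an integer. Let $\gamma=1/2$. Let the outcome be one if the first feature is of the second kind, and zero otherwise.

A set of input points reaches a common element of $\mathcal Y$ exactly when both of its coordinate ranges are at most $2\rho$. By integrality, this means that both are at most $\ell$. Hence $f$ can attain half the total weight exactly when the cover exists. Apply Lemma 8, adding constant features if $d>2$. ∎

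### B.4 Proof of Theorem 3

Fix an odd $L\ge5d/\varepsilon$ and consider the subproblem of a block, with budget $k\ge1$. Scale the $\phi_l$ to integers and write $\phi(x)=(\phi_l(x_l))_{l\le d}$.

**Target sets.** Let $t_1<t_2<\cdots$ be the attained scores with positive margin. Let $w_1\le w_2\le\cdots$ be their margins, and let $w_0=0$. For each individual $x\notin\mathcal Y$ of the subproblem, define the *target set*
$$O_{x,i}=\{a\in\mathcal R(x):s(a)\ge t_i\},\qquad\text{of weight } P(x)(w_i-w_{i-1}).$$
The objective is the total weight of the target sets that $\mathcal A$ meets. We discard empty target sets. We allow points outside $\mathcal Y$, since they meet no target set and can be removed at the end.

For $O=O_{x,i}$, let $u$ maximize the score over $\mathcal R(x)$. Since $\mathcal R(x)$ is a product, $u$ maximizes each $\phi_l$ separately. The *level* of $O$ is the integer $j\ge0$ with
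$$2^j\le s(u)-t_i+1<2^{j+1}.$$
Every $a\in O$ satisfies $0\le\phi_l(u_l)-\phi_l(a_l)<2^{j+1}$ for all $l$. The largest level $J$ is polynomial in the input size.

**The tree.** For a shift $\tau\in\{0,\dots,L-1\}$, the *cells* of level $j\le J$ are the half-open cubes of side $L2^j$ with corners in $\tau2^J\mathbf 1+L2^j\mathbb Z^d$. We keep the cells that contain $\phi(x)$ for some $x$ in the block. Together with an artificial root, they form a tree of polynomial size.

Assign a target set $O$ of level $j$ to the level-$j$ cell that contains $\phi(O)$, if there is one. Since $L$ is odd, each multiple of $2^j$ is a level-$j$ boundary for exactly one $\tau$. So each target set is unassigned for at most $2d$ shifts. Fix an optimal solution $\mathcal A^*$. For some shift, the assigned target sets carry at least a $1-2d/L$ fraction of its value. We try all shifts.

**Lemma 9.** *For each cell $C$ of level $j$, there is a set $N_C$ of at most $B=(2L(d(L+1)+1))^d$ points that meets every target set $O$ of level at least $j$ with $\phi(O)\cap C\ne\emptyset$.*

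*Proof.* Write $C=\prod_l[c_l,c_l+L2^j)$. Split $[c_l,c_l+(L+1)2^j)$ into $d(L+1)$ half-open buckets of width $2^j/d$, and add the top bucket $[c_l+(L+1)2^j,\infty)$. Consider the values of feature $l$ in the block with $\phi_l\ge c_l$. Group them by their bucket and by the integer part of their position. Keep the smallest and the largest value of each group. Let $N_C$ be the product of the kept sets, so that $|N_C|\le B$.

Let $O=O_{x,i}$ be as in the statement. Take $a\in O$ with $\phi(a)\in C$, and let $u$ be as above. Since $\phi_l(u_l)\ge\phi_l(a_l)\ge c_l$, each $u_l$ belongs to a group. The positions in this group span less than one, and $x$ reaches an interval of length two that contains the position of $u_l$. So this interval also contains a kept value $u'_l$ of the group. This gives $u'\in N_C\cap\mathcal R(x)$. There are two cases.

1. No $u_l$ is in a top bucket. Then $s(u')>s(u)-2^j\ge t_i-1$, so $s(u')\ge t_i$ by integrality.
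2. Some $u_l$ is in a top bucket. Relative to $a$, the point $u'$ gains more than $2^j$ in that coordinate and loses less than $2^j/d$ in each other coordinate. So $s(u')\ge s(a)\ge t_i$.

In both cases, $u'\in O$. ∎

**The dynamic program.** A *labeling* gives each cell $C$ a set $S_C$ of at most $LB$ points, and gives the root the empty set. Its *cost* is $\sum_C|S_C\setminus S_{\mathrm{parent}(C)}|$, which is at least $|\bigcup_CS_C|$. Its *value* is the total weight of the assigned target sets that meet the label of their own cell.

A best labeling of a given cost can be found bottom-up. The state consists of a cell, its label and the cost spent below it, and children are merged by a knapsack computation. This takes $m^{O(LB)}$ steps times a polynomial in the input size.

**A good labeling exists.** We build one from $\mathcal A^*$, bottom-up. For a leaf, let $U_C=\{a\in\mathcal A^*:\phi(a)\in C\}$. For any other cell, let $U_C$ be the union of its children's labels. If $|U_C|\le LB$, set $S_C=U_C$. Otherwise, *replace* $U_C$ by $S_C=N_C$.

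By induction and Lemma 9, the label of a level-$j$ cell $C$ meets every target set of level at least $j$ that contains some $a\in\mathcal A^*$ with $\phi(a)\in C$. So the labeling collects every assigned target set that $\mathcal A^*$ meets.

To bound the cost, view each point of $\mathcal A^*$, and each point introduced by a replacement, as a token. A token moves up the tree until a replacement destroys it or it arrives at the root. Each unit of cost corresponds to a different token leaving its last label, so the cost is at most the number $T$ of tokens. If there are $R$ replacements, then $RLB\le T\le k+RB$. It follows that $T\le kL/(L-1)$.

**Meeting the budget.** Compute a best labeling of cost at most $kL/(L-1)$ and take the union of its labels. Credit each target set that this union meets to one of its points, and keep the $k$ points with the most credit. This retains at least a $1-1/L$ fraction of the value. With Lemma 7, the overall factor is at least $(1-2d/L)^2(1-1/L)\ge1-\varepsilon$. ∎

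### B.5 Proof of Theorem 4

We reduce from maximum independent set in planar graphs, which is NP-hard (Garey et al., 1976). Let $G$ be a planar graph with $\nu$ vertices, where $\nu$ exceeds a suitable constant. Let $\kappa$ be its independence number.

**Step 1: an energy on a grid.** In polynomial time, $G$ can be drawn on an $O(\nu)\times O(\nu)$ integer grid as follows (Tamassia and Tollis, 1986). Vertices are disjoint horizontal segments, called bars. Each edge is a vertical segment that joins the bars of its endpoints, and its interior meets no bar and no other edge.

Double all horizontal coordinates and add an empty column on each side. Let the resulting grid have $W$ columns and $N\ge\nu$ points, which we call *sites*. Number them row by row from the bottom, so that site $i-W$ lies below site $i$. Define four sets of sites:

- $\mathcal S$ contains all sites on bars or edges.
- $\mathcal I$ contains the interior sites of edges.
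- $\mathcal U$ contains the upper endpoints of edges.
- $\mathcal M$ contains one site of each bar.

Because of the doubling and the empty columns, $i$ and $i+1$ both lie in $\mathcal S$ only if they lie on the same bar. For $z\in\{0,1\}^N$ vanishing outside $\mathcal S$, let
$$H(z)=\nu\sum_{i,i+1\in\mathcal S}(z_i-z_{i+1})^2+\sum_{i\in\mathcal I}z_{i-W}(1-z_i)+\sum_{i\in\mathcal U}z_{i-W}z_i-\sum_{i\in\mathcal M}z_i .$$

We claim that $\min H=-\kappa$. If $z$ is not constant on some bar, then $H(z)\ge\nu-\nu=0$. Otherwise, let $T$ be the set of vertices whose bars equal one, and let $e(T)$ be the number of edges inside $T$. Each such edge contributes at least one, either at its first interior zero or at its upper endpoint. So $H(z)\ge e(T)-|T|\ge-\kappa$. Equality holds if $T$ is a maximum independent set and the interior of each edge copies its lower bar.

**Step 2: the instance.** Let $b=2\nu N^4$, $D=bN^4$ and $r=WD$. Define offsets by $o_i=0$ in the bottom row and, above it,
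$$o_i-o_{i-W}=\begin{cases}1&i\in\mathcal I,\\0&i\in\mathcal U,\\b+1&\text{otherwise.}\end{cases}$$
Thus $0\le o_i\le2Nb$. Let $t_i=r+iD+o_i$ and $m=t_N$. Take the uniform population on $\{1,\dots,m\}$ and $\alpha=m/r$. Then $x$ reaches $a$ exactly when $|x-a|\le r$.

For $i\in\mathcal S$, define
$$D_i=t_{i+1}-t_i-b,\qquad \eta_i=\frac{b+\beta_i}{D_i},$$
$$\beta_i=\nu\,\mathbb I(i-1\in\mathcal S)-\nu\,\mathbb I(i+1\in\mathcal S)-\mathbb I(i\in\mathcal U)+\mathbb I(i\in\mathcal M).$$
Since $D_i=D(1+O(N^{-3}))$ and $|\beta_i|\le\nu+1$, we have
$$0<\eta_i=O(N^{-4}),\qquad \eta_ib=2\nu+O(N^{-2}).\tag{3}$$

Site $i$ has a *jump* of size $\delta_{t_i}=1$ at $t_i$. If $i\in\mathcal S$, it has a second jump of size $\delta_{t_i+b}=\eta_i$ at $t_i+b$. Set $\gamma=1/2$ and $w(x)=\frac1{4N}\sum_{t\le x}\delta_t$, summing over jumps. The outcomes are nondecreasing and lie in $[1/2,1]$, and $m$ is polynomial in $N$.

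**Step 3: the loss.** For a jump $t$, let $a(t)$ be the smallest explanation that is at least $t$, or $\infty$ if there is none. The individuals who cross the jump are those in $[a(t)-r,t)\setminus\mathcal A$. Write their number as $r-\ell_t$. Then
$$4Nm\,h(\mathcal A)=\text{const}-\Lambda(\mathcal A),\qquad\Lambda(\mathcal A)=\sum_t\delta_t\ell_t .$$
Here and below, "const" depends only on the instance and is computable in polynomial time. We always have $\ell_t\ge\min(r,a(t)-t)\ge0$. If $a(t)\le t+r$, then
$$\ell_t=a(t)-t+|\mathcal A\cap[a(t)-r,a(t))|.\tag{4}$$

We may assume that all explanations are jumps. To see this, move each explanation down to the nearest jump at or below it, deleting it if there is none. Fix a jump $t$. Then $a(t)$ does not increase. No explanation moves from $[t,\infty)$ to below $t$, so the original interval $[a(t)-r,t)$ gains no explanation. Hence $\ell_t$ does not increase.

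Set $k=N$. If some site has none of its jumps in $\mathcal A$, then $\Lambda(\mathcal A)\ge D/2$. Otherwise $\mathcal A=\mathcal A_z:=\{a_i=t_i+bz_i:i\le N\}$ for some $z$ as in Step 1.

**Step 4: the loss equals the energy.** Let $n_i=|\mathcal A_z\cap[a_i-r,a_i)|$. The offsets and $b$ are much smaller than $D$. So this interval contains $a_j$ for all $j\geq 1$ with $i-W<j<i$, and for no $j<i-W$. If $i>W$, it contains $a_{i-W}$ exactly when $o_i-o_{i-W}\le b(z_{i-W}-z_i)$. Therefore $n_i=\min(i,W)-1+\chi_i$, where
$$\chi_i=\begin{cases}z_{i-W}(1-z_i)&i\in\mathcal I,\\1-z_i+z_{i-W}z_i&i\in\mathcal U,\\0&\text{otherwise.}\end{cases}$$

By Eq. 4, the first jump of site $i$ has $\ell_{t_i}=bz_i+n_i$. The second has $\ell_{t_i+b}=(1-z_i)(D_i+bz_{i+1})+O(N)$. Using $\eta_iD_i=b+\beta_i$ and Eq. 3, the terms $bz_i$ cancel and we obtain
$$\Lambda(\mathcal A_z)=\text{const}+\sum_i\chi_i+\sum_{i\in\mathcal S}\big(2\nu(1-z_i)z_{i+1}-\beta_iz_i\big)+O(1/N).$$
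If $i+1\notin\mathcal S$, the product $(1-z_i)z_{i+1}$ vanishes. Otherwise, use
$$2(1-z_i)z_{i+1}=(z_i-z_{i+1})^2+z_{i+1}-z_i .$$
By the choice of $\beta_i$, the remaining linear terms add up to $-\sum_{i\in\mathcal M}z_i$. Hence
$$\Lambda(\mathcal A_z)=\text{const}+H(z)+O(1/N).$$

Moreover, $\Lambda(\mathcal A_z)=O(Nb)<D/2$, so the minimum of $\Lambda$ is attained at some $\mathcal A_z$. Consequently, knowing $\min\Lambda$ within $1/4$ determines $\kappa$. Since $h\le1$, a $(1-\frac1{16Nm})$-approximation of $h$ suffices for this, which proves both claims. ∎

### B.6 Proof of Theorem 5

We solve exactly any instance or subproblem whose positions lie in an interval of length $L$, using $m^{O(L)}$ operations. Taking $L=\lceil\alpha\rceil$ gives the first claim, and Lemma 7 with $L=\lceil2/\varepsilon\rceil$ gives the second.

Shrink the positions slightly, so that distances of at most one become smaller than one and all other distances stay above one. Then perturb the positions so that their fractional parts are distinct, without changing who reaches whom. List the feature values as $x_1,\dots,x_m$ by increasing fractional part. Call the integer part of a position its *row*. There are at most $L+2$ rows. A value in row $j$ reaches exactly the following values:

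- all values in row $j$;
- the values in row $j+1$ that come earlier in the list;
- the values in row $j-1$ that come later in the list.

Let $\lambda^i_j$ be the largest margin of an explanation in row $j$ among $x_1,\dots,x_i$. Let $\rho^i_j$ be the same quantity for $x_{i+1},\dots,x_m$. Empty maxima are zero, so $\lambda^0=\rho^m=0$. If $x_i\notin\mathcal A$, then $(\lambda^i,\rho^i)=(\lambda^{i-1},\rho^{i-1})$. If $x_i\in\mathcal A$ lies in row $j$, then only entry $j$ can change, and
$$\lambda^i_j=\max(\lambda^{i-1}_j,w(x_i)),\qquad\rho^{i-1}_j=\max(\rho^i_j,w(x_i)).$$
Conversely, given $\mathcal A$, these rules and the boundary conditions determine all the vectors.

For $x_i\notin\mathcal A$ in row $j$, the gain is
$$g_{x_i}(\mathcal A)=\big(\max(\lambda^i_j,\rho^i_j,\lambda^i_{j+1},\rho^i_{j-1})-w^+(x_i)\big)^+ .$$
So the problem is a longest path problem in a layered acyclic graph. Its states consist of $i$, $\lambda^i$, $\rho^i$ and the number of explanations used so far, and there are $m^{O(L)}$ of them. ∎

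### B.7 Proof of Theorem 6

Maximum independent set is APX-hard in cubic graphs (Alimonti and Kann, 2000). The same holds for cubic graphs in which every edge has been subdivided twice. Indeed, the subdivision raises the independence number by exactly the number of original edges, which is at most six times the original independence number. All three reductions use the following lemma.

**Lemma 10.** *Let $G=(V,E)$ have independence number $\kappa$, and let $k=|E|+\kappa$. Let $\mathcal Z_v$ $(v\in V)$ and $\mathcal Z_e$ $(e\in E)$ be pairwise disjoint subsets of $\mathcal Y$. Fix points $b_v\in\mathcal Z_v$ and, for each edge $e=uv$, distinct points $a_{e,u},a_{e,v}\in\mathcal Z_e$. Let $F=\sum_eF_e+\sum_vF_v$, where:*

*(E) $F_e(\mathcal A)=3$ if $\mathcal A\cap\mathcal Z_e$ equals $\{a_{e,u}\}$ or $\{a_{e,v}\}$. Otherwise, $F_e(\mathcal A)\le\frac52|\mathcal A\cap\mathcal Z_e|$.*

*(V) $F_v(\mathcal A)\le3\,\mathbb I(\mathcal A\cap\mathcal Z_v\ne\emptyset)$. If $\mathcal A$ contains some $a_{e,v}$, then $F_v(\mathcal A)\le2$. If it contains $b_v$ and no $a_{e,v}$, then $F_v(\mathcal A)=3$.*

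*Then some $\mathcal A$ of size $k$ has $F(\mathcal A)\ge3k$, provided all terms are nonnegative. From any $\mathcal A$ of size at most $k$ with $F(\mathcal A)\ge3k-\Gamma$, one can compute an independent set of size at least $\kappa-2\Gamma$.*

*Proof.* Given a maximum independent set $T$, take $b_v$ for each $v\in T$. For each edge $e$, take $a_{e,v}$ for one endpoint $v\notin T$. This gives $F\ge3k$.

Conversely, let $T=\{v:F_v(\mathcal A)>5/2\}$, and let $E'$ be the set of edges in the first case of (E). By disjointness,
$$F(\mathcal A)\le\tfrac52k+\tfrac12(|T|+|E'|),$$
so $|T|+|E'|\ge k-2\Gamma$. By (V), no edge of $E'$ lies inside $T$. Removing one endpoint of each edge inside $T$ leaves at least $|T|-|E|+|E'|\ge\kappa-2\Gamma$ vertices. ∎

Our graphs have maximum degree three, so $k\le7\kappa$, and we can try all values of $\kappa$. Suppose that a fixed positive multiple of $h$ is within one of $F$ on every $\mathcal A$. Then a $(1-\varepsilon)$-approximation of $h$ has $\Gamma\le21\varepsilon\kappa+2$. It therefore yields an independent set of size at least $(1-42\varepsilon)\kappa-4$, which contradicts APX-hardness for small $\varepsilon$.

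Below, we start from a sufficiently large cubic graph with vertices $1,\dots,\nu$ and edges $1,\dots,\mu$. We specify positions in $[0,3]$ and weights, and then apply Lemma 8. Each weighted point contributes its weight times the positive part of its final margin. In all three constructions, the terms of $F$ are nonnegative.

**(a) Two features.** Let $\zeta=1/(2\mu)$ and $M=6\mu$. Take
$$Z_1=\{i+v\zeta:i\in\{0,1,2\},\,1\le v\le\nu\},\qquad Z_2=\{i+e\zeta:i\in\{0,1\},\,1\le e\le\mu\}\cup\{2\}.$$
Let $\gamma=1/2$. Up to a common positive factor, the margins are:

- $-1$ if $x_2<1$;
- $M^e$ on the row $\mathcal Z_e=\{x_2=1+e\zeta\}$;
- $M^\mu$ if $x_2=2$ and $x_1<2$;
- $M^{\mu+v}$ at $b_v=(2+v\zeta,2)$.

They are nondecreasing in the additive score $3\nu\operatorname{rank}(x_2)+\operatorname{rank}(x_1)$, as required. Let $\mathcal Z_v=\{b_v\}$.

For each edge $e$ and each endpoint $v$, place two *followers* of weight $M^{-e}$, at $(v\zeta,e\zeta)$ and $(2+v\zeta,e\zeta)$. Also place a *resident* of weight $M^{-\mu-v}$ at $a_{e,v}=(1+v\zeta,1+e\zeta)$.

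A follower of $e$ reaches no row above $\mathcal Z_e$. It therefore contributes one if it reaches $\mathcal A\cap\mathcal Z_e$, and at most $1/M$ otherwise. Let $F_e$ count the followers of $e$ that reach $\mathcal A\cap\mathcal Z_e$. Within $\mathcal Z_e$, the two followers for $v$ reach the points with $x_1\le1+v\zeta$ and $x_1\ge1+v\zeta$, respectively. Only $a_{e,v}$ is reached by both. So $a_{e,u}$ and $a_{e,v}$ each serve three followers, and every other point serves at most two. As there are only four followers, (E) holds.

The resident at $a_{e,v}$ reaches $b_{v'}$ exactly when $v'\le v$. It contributes one if $b_v\in\mathcal A$ and $a_{e,v}\notin\mathcal A$, and at most $1/M$ otherwise. Let $F_v$ count the residents of $v$ in the first case. Then (V) holds, and the total error is at most $6\mu/M=1$.

**(b) Logistic regression.** Subdivide edge $e$ by new vertices $r_{2e-1},r_{2e}$, and let $v(j)$ be the original vertex adjacent to $r_j$. We apply Lemma 10 to the subdivided graph. Let $n=2\mu$, $M=\mu^2$ and $\xi_v=M^{v-\nu-1}$. In this part, we name points by their numerical feature values, and the score is $s(x)=x_1+x_2+x_3$.

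*Feature values.* The *middle* values of the three features are
$$\{0,\xi_1,\dots,\xi_\nu\},\qquad\{1,\dots,n\},\qquad\{0\}\cup\{-j,\,-j+\xi_{v(j)}:1\le j\le n\}.$$
Let $\zeta=1/(4n+2)$. The $i$-th smallest middle value of a feature has position $1+i\zeta$. It has a *low copy* with value $i-M$ at position $i\zeta$. In features 1 and 2, it also has a *high copy* at position $2+i\zeta$. In feature 1, the high copy of $0$ has value $1$, and that of $\xi_v$ has value $M^{n+1+v}$. In feature 2, the high copy of $j$ has value $M^{j+1}$. In each feature, values increase with positions.

Let $P(y=1\mid x)=1/(1+e^{-\omega s(x)})$ with $\omega=M^{-n-\nu-2}$, and let $\gamma=1/2$. Whenever $s(x)>0$, we have $w(x)=(1+O(1/M))\,\omega s(x)/4$. This remains true after rounding the outcomes to polynomially many bits. We may therefore use scores in place of margins, with relative error $O(1/M)$.

*Edges.* Each edge $e$ of the subdivided graph has a scale $\xi$ and two points of score $\xi$:

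- For $e=v(j)\,r_j$, let $\xi=\xi_{v(j)}$, $a_{e,v(j)}=(\xi,j,-j)$ and $a_{e,r_j}=(0,j,-j+\xi)$.
- For $e=r_jr_{j+1}$ with $j$ odd, let $\xi=1$, $a_{e,r_j}=(0,j,1-j)$ and $a_{e,r_{j+1}}=(0,j+1,-j)$.

Call the two points $a,a'$. Let $c$ be their coordinatewise maximum, which has score $2\xi$, and let
$$\mathcal Z_e=\{x\le c:s(x)\ge\xi/2\}.$$
Three facts follow from the lists of values:

1. Every $x\le c$ outside $\mathcal Z_e$ has score at most $\xi/M$.
2. The only point of $\mathcal Z_e$ that is at most $a$ is $a$ itself, and likewise for $a'$.
3. The sets $\mathcal Z_e$ are pairwise disjoint.

Indeed, for an edge of the first kind, a point $x\le c$ of positive score has $x_2=j$ and $x_3\in\{-j,-j+\xi\}$, and either $x_1=\xi$ or $0\le x_1\le\xi/M$. Its score is at most $2/M$. For an edge of the second kind, such a point has $x_1=0$, and its score exceeds an integer by at most $1/M$. In this case, lowering any coordinate of $a$ or $a'$ costs at least $1-1/M$, and the points of $\mathcal Z_e$ have score at least one and $x_2\in\{j,j+1\}$.

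Place followers of weight $2/\xi$, $2/\xi$ and $1/\xi$ at the coordinatewise low copies of $a$, $a'$ and $c$. The low copy of a middle point reaches exactly the points that are coordinatewise at most that point. So, up to $O(1/M)$, these followers contribute
$$F_e=2\,\mathbb I(a\in\mathcal A)+2\,\mathbb I(a'\in\mathcal A)+\max_{x\in\mathcal A\cap\mathcal Z_e}s(x)/\xi ,$$
where an empty maximum is zero. This equals $3$ if $\mathcal A\cap\mathcal Z_e$ is $\{a\}$ or $\{a'\}$. It is at most $2$ for other singletons, at most $5$ for pairs, and at most $6$ always. So (E) holds.

*Vertices.* For an original vertex $v$, let
$$T_v=M^{n+1+v},\qquad\mathcal Z_v=\{x_1=T_v\},\qquad b_v=(T_v,1,0).$$
For $v=r_j$, let
$$T_v=M^{j+1},\qquad\mathcal Z_v=\{x_1\le1,\ x_2=T_v\},\qquad b_v=(0,T_v,0).$$
These sets are disjoint from each other and from all $\mathcal Z_e$. Place a resident of weight $3/(T_v\deg v)$ at each $a_{e,v}$. It reaches $b_v$. Every point that it reaches has score $T_v(1+O(1/M))$ if the point is in $\mathcal Z_v$, and at most $2T_v/M$ otherwise.

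Let $F_v$ be $3/\deg v$ times the number of residents of $v$ that lie outside $\mathcal A$ and reach $\mathcal A\cap\mathcal Z_v$. Then (V) holds. The total error is $O(\mu/M)$, which is less than one.

**(c) Three outcomes.** Use $\zeta$ and the position sets $Z_1,Z_1,Z_2,Z_2$ from part (a). Move each follower and resident of part (a) from $(x_1,i+e\zeta)$ to
$$\big(x_1,\ x_1,\ i+e\zeta,\ i+(\mu+1-e)\zeta\big),$$
and give it weight one. The points $a_{e,v}$ are again the locations of the residents. Let $K=2\nu+1$ and $T=K(\mu+1)$. Set
$$\phi_1(2+v\zeta)=v,\qquad\phi_2(v\zeta)=\nu+1-v,$$
$$\phi_l(1+e\zeta)=Ke,\qquad\phi_l(2)=T\qquad(l=3,4),$$
and let all other values of the $\phi_l$ be zero. Let $\gamma=1/3$. The outcome is $0$ for scores below $T$, it is $2/3$ for scores in $[T,2T+\nu]$, and it is $1$ for larger scores.

Let $\mathcal Z_e=\{x_3=1+e\zeta,\ x_4=1+(\mu+1-e)\zeta\}$. Since $\phi_1+\phi_2<K$, a point reached by a follower of $e$ has outcome $2/3$ if it lies in $\mathcal Z_e$, and outcome $0$ otherwise. Within $\mathcal Z_e$, the two followers for $v$ reach the points with $x_1,x_2\le1+v\zeta$ and $x_1,x_2\ge1+v\zeta$, respectively. Defining $F_e$ as in part (a), condition (E) follows as before.

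A resident of $v$ has score $T$. The largest score that it reaches is $2T+\nu+1$, attained only at $b_v=(2+v\zeta,v\zeta,2,2)$. With $\mathcal Z_v=\{b_v\}$ and $F_v$ as in part (a), condition (V) holds and $3h=F+2\mu$ exactly.

Finally, each value of each feature has weight at most four, and all gaps are at least $\zeta$. So Lemma 8 applies with $\alpha=20$ and $\theta=1/(160\mu)$. An additive error $\varepsilon$ in the resulting instance gives $\Gamma\le480\mu\varepsilon\le2880\kappa\varepsilon$. By Lemma 10, this contradicts APX-hardness for small $\varepsilon$. ∎
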